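# Short Proofs for Two Output Agreement Truth Serums

Claude

*Autonomous unpublished manuscript*

Kamble, Shah, Marn, Parekh and Ramchandran showed that output agreement with suitably scaled rewards elicits truthful answers when the number of questions is large. This note gives a short, elementary proof of their theorem for homogeneous populations and of its companion for heterogeneous populations with binary answers. In each case one identity controls the estimated rewards, and a second gives the exact loss from a false report. For the homogeneous theorem, the only probabilistic estimate needed is the variance of an average. The same argument yields an explicit number of questions beyond which truthfulness is a strict equilibrium.

## 1. INTRODUCTION

Platforms that collect ratings, labels or peer grades can rarely check what they are told. They can, however, compare two people who evaluated the same object and pay for a match. A flat payment favors popular answers, so the payment has to depend on the answer.

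[Kamble et al. 2015] proposed two such rules, both computed from the reports on many similar objects. For a homogeneous population, the reward for an answer is inversely proportional to the square root of the frequency of agreement on it. For a heterogeneous population with two answers, it is inversely proportional to the frequency of the answer itself. Their main results, Theorems 4.1 and 5.1, state that these rules are incentive compatible as the number $N$ of objects grows. This note proves both, under the same numbers.

A proof has two things to do. The first is to replace the random rewards by constants. This needs care, because the rewards are not bounded uniformly in $N$, are correlated with the matches, and depend on the agent's own reports. We treat all three issues at once with the identity

$$\frac1f-\frac1g=\frac dg+\frac{d^2}{f},\qquad d=1-\frac fg. \tag{1}$$

Here $1/f$ is the actual reward and $1/g$ is its ideal value. Under the square root rule, $1/f\le\sqrt N$, while $d^2$ has mean $O(1/N)$. Both terms on the right therefore vanish in mean. No strong law, continuous mapping theorem or concentration inequality is needed.

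The second is to compare a true report with a false one at the ideal rewards. In the homogeneous case the loss is a mean square. In the heterogeneous case it is the mean of a product of two differences with the same sign. Each formula gives the weak and the strict inequality together.

The simplification lies in the first step and in the heterogeneous comparison. The homogeneous comparison is the textbook one-line proof of the Cauchy–Schwarz inequality, and no novelty is claimed for it. Section 4.1 shows that this comparison implies that inequality, so it cannot be avoided.

Section 2 sets up the model, and Section 3 discusses earlier proofs. Sections 4 and 5 prove the two theorems. Section 6 concludes.

## 2. MODEL

There are $N$ objects, with types $X^1,\dots,X^N$ drawn independently from a distribution $P_X$ on a finite set $\mathcal H$. Object $i$ is evaluated by a fixed set $\mathcal M^i$ of at least two agents. Agent $j$ evaluates a set $\mathcal W_j$ of at most $Q$ objects, where $Q$ does not grow with $N$. Her evaluation $Y^i_j$ lies in a finite set $\mathcal S$ with $|\mathcal S|\ge2$. Given the types, all evaluations are independent, and $Y_j^i$ has distribution $p_j(\cdot|X^i)$. The matrix $p_j$ is her *filter*. There are two cases.

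— **Homogeneous population:** every agent has the same filter $p$.

— **Heterogeneous population:** the filters are i.i.d. and independent of the types, and the description above holds conditionally on them. We write $p$ for the mean filter.

Throughout, $X$ and $X'$ are independent draws from $P_X$. We take $\mathcal H$ to be the support of $P_X$. This loses nothing for weak incentive compatibility. For strictness, the hypotheses must be read on the support: if $P_X$ is a point mass, an agent's evaluation tells her nothing about the other reports, whatever the filters do at other types.

**Payments.** Both mechanisms compute an index $\bar f(t)$ for each answer $t$ and choose rewards that make $r(t)\bar f(t)$ independent of $t$. Following [Kamble et al. 2018], we take the common value to be a positive constant, scaled to $1$, and give no reward when the index vanishes:

$$r(t)=1/\bar f(t)\ \text{ if }\bar f(t)>0,\qquad r(t)=0\ \text{ otherwise}.$$

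Section 6 covers other normalizations. For each $i\in\mathcal W_j$, agent $j$ is assigned a peer in $\mathcal M^i\setminus\{j\}$. She receives $r(t)$ if both report $t$, and nothing if they disagree. The mechanism's random choices are independent across objects and independent of everything else.

Fix an agent $j$ and let all others be truthful. Let $y=(y^i)_{i\in\mathcal W_j}$ be a vector of evaluations that she forms with positive probability, and let $q$ be any vector of reports. Write $E_y$ for expectation given $y$ and her filter, and $U_N(q|y)$ for her expected total payment. Randomized reports give averages of these payments and need no separate treatment.

*Definition* 2.1. A mechanism is *detail-free Bayes-Nash incentive compatible as $N\to\infty$* if, for every generating model under consideration and all $j,y,q$,

$$\lim_{N\to\infty}U_N(y|y)\ \ge\ \lim_{N\to\infty}U_N(q|y).$$

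It is *strictly* so if the inequality is strict whenever $q\ne y$.

For each mechanism we will find constants $g(t)>0$ such that, uniformly in the assignment of objects and in $j,y,q$,

$$E_y\,|r(t)-1/g(t)|\longrightarrow0. \tag{2}$$

The payment for an object is $r(t)$ times an indicator. Replacing $r(t)$ by $1/g(t)$ therefore changes its mean by at most the left side of (2), however the two factors are correlated. Given type $h$, the peer reports $t$ with probability $p(t|h)$. Bayes' rule then gives $U_N(q|y)\to\sum_{i\in\mathcal W_j}u(q^i|y^i)$, where

$$u(t|s)=\frac{E[\,p_j(s|X)\,b_t(X)\,]}{E[\,p_j(s|X)\,]},\qquad b_t(h)=\frac{p(t|h)}{g(t)}. \tag{3}$$

Each theorem thus reduces to (2) and the sign of $u(s|s)-u(t|s)$.

## 3. RELATED WORK

Elicitation without verification goes back to the peer-prediction method of [Miller et al. 2005], in which the designer knows the model, and the Bayesian truth serum of [Prelec 2004], in which agents also submit forecasts. [Dasgupta and Ghosh 2013] use multiple tasks to avoid both requirements. [Shnayder et al. 2016] extend that work and simplify its analysis, but their payment rules differ from those considered here.

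The closest work is [Kamble et al. 2015], to which the model, the mechanisms and both theorems are due. Their homogeneous proof obtains the limits of the indices from the strong law and the continuous mapping theorem. It substitutes these limits into the payments, without discussing the exchange of limit and expectation, and then applies the Cauchy–Schwarz inequality and its equality case. Their heterogeneous proof locates the type at which the ratio of posterior to prior crosses one, splits a sum there, and bounds the two parts.

The revision [Kamble et al. 2018], later developed into [Kamble et al. 2023], keeps the Cauchy–Schwarz argument and proves strict incentive compatibility for large finite $N$ (Theorem 2 of the 2018 version). It does so for a modified mechanism, in which each agent's own objects are removed from her indices. Section 4.1 obtains this conclusion for the original mechanism, with an explicit threshold.

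Rewards inversely proportional to the frequency of an answer are the idea behind the Peer Truth Serum [Jurca and Faltings 2011; Faltings et al. 2017]. The latter paper observes that, for binary answers, positive correlation between agents gives the condition needed for truthfulness.

The tools below are classical, and all are derived in place. Identity (1) is a geometric series with remainder, a standard device for ratio estimators. The two-copy identity in Section 5 is the usual proof of Chebyshev's inequality for similarly ordered sequences [Hardy et al. 1952]. The fourth moment computation there is familiar from Cantelli's proof of the strong law.

## 4. HOMOGENEOUS POPULATION

**Mechanism 1.** For each object $i$, draw two distinct agents from $\mathcal M^i$. Let $f^i(t)$ be the indicator that both report $t$. Pay as in Section 2, with

$$\bar f(t)=\Big(\frac1N\sum_{i=1}^Nf^i(t)\Big)^{1/2}.$$

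THEOREM 4.1 [Kamble et al. 2015]. *For a homogeneous population, Mechanism 1 is detail-free Bayes-Nash incentive compatible as $N\to\infty$. It is strictly so if there are no answers $s\ne t$ and constant $C$ with $p(s|h)=Cp(t|h)$ for all $h\in\mathcal H$.*

PROOF. Put $g(t)=(E[p(t|X)^2])^{1/2}\le1$. An answer with $g(t)=0$ is never observed or matched. Reporting it earns $0$, whereas $u(s|s)>0$, so we may ignore such answers.

*The rewards.* Fix $t$ and omit it from the notation. Given $y$, the indicators $f^i$ are independent, and all but at most $Q$ of them have mean $g^2$. Their average $\bar f^{\,2}$ has variance at most $1/N$ and bias at most $\min(1,Q/N)$ in absolute value. Hence $d=1-\bar f/g$ satisfies

$$E_y[d^2]\le E_y\big[(1-\bar f^{\,2}/g^2)^2\big]\le\frac{2Q}{g^4N}.$$

If $\bar f>0$, then $1/\bar f\le\sqrt N$, and (1) gives $|r-1/g|\le|d|/g+\sqrt N\,d^2$. This also holds if $\bar f=0$, since then $r=0$ and $d=1$. Taking means and using $(E_y|d|)^2\le E_y[d^2]$, we obtain (2):

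$$E_y\,|r-1/g|\le\frac{4Q}{g^4\sqrt N}. \tag{4}$$

*The loss.* We have $p(s|\cdot)=g(s)b_s$ and $E[b_s(X)^2]=E[b_t(X)^2]=1$. So by (3),

$$u(s|s)-u(t|s)=\frac{1-E[b_s(X)b_t(X)]}{E[b_s(X)]}=\frac{E\big[(b_s(X)-b_t(X))^2\big]}{2\,E[b_s(X)]}. \tag{5}$$

This is nonnegative. It vanishes only if $b_s=b_t$, in which case $p(s|\cdot)=\frac{g(s)}{g(t)}\,p(t|\cdot)$. □

### 4.1. Consequences of the proof

The proof is quantitative as it stands. Following [Kamble et al. 2018], let

$$\delta=\min_{s\ne t}\Big(g(s)g(t)-E[p(s|X)p(t|X)]\Big).$$

The strictness hypothesis excludes $g(t)=0$ (take $C=0$), and (5) then shows that $\delta>0$.

COROLLARY 4.2. *If $\delta>0$ and $N>64Q^4/\delta^{10}$, then truthful reporting is a strict Bayes-Nash equilibrium of Mechanism 1.*

PROOF. Every $g(t)$ is at least $\delta$. By (4), $U_N(y|y)$ and $U_N(q|y)$ are each within $4Q^2/(\delta^4\sqrt N)<\delta/2$ of their limits. In the limit, each false report loses

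$$u(s|s)-u(t|s)=\frac{g(s)g(t)-E[p(s|X)p(t|X)]}{g(t)\,E[p(s|X)]}\ge\delta.\qquad\square$$

Formula (5) is also the familiar divergence of the spherical scoring rule [Gneiting and Raftery 2007]. Indeed, $b_t(h)$ is the spherical score at $h$ of the posterior given answer $t$, with densities taken relative to $P_X$.

Some form of the Cauchy–Schwarz inequality must appear in the comparison. Take nonzero vectors $v,w\ge0$, scaled so that $v+w\le1$ coordinatewise. Let $P_X$ be uniform, put $p(s|\cdot)=v$ and $p(t|\cdot)=w$, and give the remaining probability to a third answer. Then $u(t|s)\le u(s|s)$ says exactly that $\langle v,w\rangle\le\|v\|\,\|w\|$.

## 5. HETEROGENEOUS POPULATION

Now let $\mathcal S=\{s_1,s_2\}$ and $|\mathcal H|\ge2$. The filters are *strictly regular* if there is one ordering of $\mathcal H$ along which $p_j(s_1|\cdot)$ is strictly decreasing for every admissible filter $p_j$. The mean filter $p$ then has the same property.

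**Mechanism 2.** For each object $i$, draw one agent from $\mathcal M^i$. Let $f^i(t)$ be the indicator that she reports $t$. Pay as in Section 2, with

$$\bar f(t)=\frac1N\sum_{i=1}^Nf^i(t).$$

THEOREM 5.1 [Kamble et al. 2015]. *For a heterogeneous population with strictly regular filters, Mechanism 2 is strictly detail-free Bayes-Nash incentive compatible as $N\to\infty$.*

PROOF. Put $g(t)=E[p(t|X)]$. This is positive because $p(t|\cdot)$ is nonnegative and not constant.

*The rewards.* Fix $t$, put $d=1-\bar f/g$, and condition also on the mechanism's draws. For each agent $k\neq j$, let $Z_k$ be the sum of $f^i-g$ over the objects $i\notin\mathcal W_j$ for which $k$ was drawn. These sums involve different filters and disjoint sets of objects, so they are independent. They have mean zero and absolute value at most $Q$, and at most $N$ of them are nonempty. Therefore

$$E_y\Big[\Big(\sum_kZ_k\Big)^4\Big]=\sum_kE_y[Z_k^4]+3\sum_{k\ne l}E_y[Z_k^2]\,E_y[Z_l^2]\le3N^2Q^4.$$

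Since $N(\bar f-g)$ differs from $\sum_kZ_k$ by at most $Q$, we get $E_y[d^4]=O(N^{-2})$. Hence $E_y|d|^m=O(N^{-m/2})$ for $m=1,2,3$, with constants depending only on $Q$ and $g$. Carrying (1) one term further gives $1/f-1/g=(d+d^2)/g+d^3/f$. As $r\le N$,

$$|r-1/g|\le(|d|+d^2)/g+N|d|^3,$$

and this again holds when $\bar f=0$. The right side has mean $O(N^{-1/2})$, which proves (2).

*The loss.* Let $\{s,t\}=\mathcal S$, and put $a=p_j(s|\cdot)$ and $\Delta=b_s-b_t$. Both $b_s(X)$ and $b_t(X)$ have mean $1$, so $E[\Delta(X)]=0$. Thus by (3),

$$u(s|s)-u(t|s)=\frac{E[a(X)\Delta(X)]}{E[a(X)]}=\frac{E\big[(a(X)-a(X'))(\Delta(X)-\Delta(X'))\big]}{2\,E[a(X)]}. \tag{6}$$

The functions $a$, $b_s$ and $-b_t$ are strictly monotone in the same direction. The product in the last numerator is therefore zero when $X=X'$ and positive when $X\ne X'$. The latter event has positive probability. □

## 6. DISCUSSION

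The two mechanisms differ only in how they normalize the function $b_t$, which is the value of reporting $t$ at each type. Mechanism 1 equalizes the second moments of these functions, and Mechanism 2 equalizes their means. Identities (5) and (6) follow directly from these two facts.

The common value of $r(t)\bar f(t)$ need not be constant. Suppose it is a report-dependent quantity $c_N\in[0,B]$ with $E_y|c_N-c|\to0$ for all $y$ and $q$, where $c>0$ does not depend on $q$. With $r$ as in Section 2,

$$|c_Nr-c/g|\le B\,|r-1/g|+|c_N-c|/g,$$

so both proofs go through with $u$ multiplied by $c$. Some restriction is necessary, since an arbitrary common value could be made enormous whenever a given agent gives a given answer.

Finally, the threshold in Corollary 4.2 has to depend on the model. Take two answers $s,t$ and two equally likely types, with $p(s|h_1)=\varepsilon$ and $p(s|h_2)=\varepsilon/2$. Fix $N\ge2$, and consider an agent who evaluates one object and observes $s$. The truth earns her at most $\varepsilon\sqrt N$. Reporting $t$ earns at least $(1-\varepsilon)^3$, because she receives at least $1$ whenever her peer and the pair drawn for one other fixed object all report $t$. For small $\varepsilon$ she prefers to lie. No attempt has been made to optimize the exponents in the corollary.
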